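\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\ass}[1]{\medskip\noindent\textsc{Assumption #1}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{\textsc{Root-$n$ Estimation of Polynomial Cointegration among Stationary Processes with Long Memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the estimation of a polynomial cointegrating relationship when the regressor is a stationary Gaussian process with long memory and the error is an unknown function of Gaussian variables correlated with it. The rate previously established for this problem is slower than $n^{1/6}$, and no limit distribution was available. We build an instrument from leads and lags of the differenced regressor. Under a rank condition, the resulting estimates of all coefficients of degree two or more are $\sqrt n$-consistent and asymptotically normal, whatever the memory of regressor and error. The same holds for the linear coefficient, unless the error has an endogenous part which is exactly linear; for that case we determine the best possible rate. The proofs rest on a central limit theorem for Wick products with one short memory factor.
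\end{abstract}

\section{Introduction}

Two stationary series with long memory are fractionally cointegrated when some combination of them is less persistent than either. Least squares is then inconsistent as soon as regressor and error are correlated. Robinson (1994) restored consistency by regressing on a shrinking band of low frequencies, and Marinucci (2000) obtained a lag window version of this result. For linear relationships there is by now a distribution theory, see Christensen and Nielsen (2006), Robinson (2008), Nielsen and Frederiksen (2011) and the survey by Hualde and Nielsen (2022). These semiparametric estimators converge more slowly than $\sqrt n$. The parametric rate has been reached when the regressors are independent of the errors (Robinson and Hidalgo, 1997), and when the dynamics follow a finite-parameter model (Hualde and Robinson, 2007).

Much less is known about nonlinear relationships. The kernel methods of Wang and Phillips (2009) overcome endogeneity through the nonstationarity of the regressor. The stationary problem was posed by Avarucci and Marinucci (2007), henceforth AM, whose theorem is, as far as we know, still the best available. A related question on low frequency averages of Hermite polynomials is left as a conjecture by Caponera, Marinucci and Vidotto (2025). The model is
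\begin{equation}
y_t=g(x_t)+e_t,\qquad g(x_t)=\sum_{k=0}^K\beta_kH_k(x_t),\qquad t=1,\dots,n, \label{model}
\end{equation}
where $H_k$ are the Hermite polynomials. In AM, $\beta_0=0$, the error is a polynomial of Hermite rank $q$ in a scalar process $\varepsilon_t$, and $(x_t,\varepsilon_t)$ is Gaussian with memory parameters $d_x,d_\varepsilon<1/2$. Put
\[
d_k=\tfrac12-k\left(\tfrac12-d_x\right),\qquad d_e=\left\{\tfrac12-q\left(\tfrac12-d_\varepsilon\right)\right\}\vee0 .
\]
AM assume that every regressor has longer memory than the error, that is
\begin{equation}
d_K>d_e . \label{gap}
\end{equation}
They prove that a spectral regression with bandwidth $M$ estimates $\beta_k$ with error $O_p(M^{d_e-d_k})$, under a condition which implies $M^3/n\to0$. This rate is always slower than $n^{1/6}$, and it deteriorates as $k$ grows. AM regard (\ref{gap}) as necessary for identification, and they leave the limit distribution open.

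We show that $\beta_2,\dots,\beta_K$ can be estimated at rate $\sqrt n$, with a Gaussian limit and without (\ref{gap}). In the model of AM the same is true of $\beta_1$, unless $e_t$ is both endogenous and linear in $\varepsilon_t$ (Theorem 1). The error may more generally be a non-polynomial function of several Gaussian processes, and confidence intervals require no estimate of a memory parameter. For the remaining case we prove that the best rate for $\beta_1$ is $n^{d_x-d_e}$, and we attain it (Theorem 2). Theorem 1 uses two conditions that AM do not impose: a bound on the spectral density of $x_t-x_{t-1}$, and a rank condition, which in their model can fail only when there is no endogeneity. To cover the cases thus left out, we also extend their theorem to bandwidths $M=o(n)$, up to a logarithm in one boundary case (Theorem 3).

The main idea is to look for a linear combination $z_t$ of leads and lags of $x_t-x_{t-1}$ which is uncorrelated with $\varepsilon_t$. By Gaussianity it is independent of $e_t$, so that all its powers are valid instruments. Because it is a difference, it also removes the long memory from the sample moments. Its weights are unknown, but they can be recovered from the covariances between $y_t$ and quadratic forms in the differences.

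Several ingredients have precedents. Lags were used as instruments by Reiers\o l (1941). Instruments have been built from higher moments by Lewbel (1997), and from functions of the regressor by Dong, Gao, Linton and Peng (2026), who restrict $\E[e_t|x_t]$ to a subspace that excludes the regression function. Park and Gupta (2012) deal with endogeneity through a latent Gaussian structure. Our first step adapts the principal Hessian directions of Li (1992), evaluated away from the origin as in Yeredor (2000).

The paper is organized as follows. Section 2 develops the tools on Gaussian functionals, Section 3 contains the estimator and the theorems, and Section 4 discusses their scope. The longer proofs are in the Appendix. Throughout, $C$ is a finite positive constant whose value may change, $a\simeq b$ means $a/b\to1$, and $X_n\doteq Y_n$ means $\|X_n-Y_n\|=o_p(n^{-1/2})$.

\section{Wick products and long memory processes}

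Let $A_t=(x_t,\varepsilon_t',\eta_t')'$, $t\in\mathbb Z$, be a zero mean stationary Gaussian vector process with spectral density matrix $f(\lambda)$, where $x_t$ is scalar. We write $\gamma_{ab}(\tau)=\E a_tb_{t+\tau}=\int_{-\pi}^\pi f_{ab}(\lambda)e^{i\tau\lambda}d\lambda$. For a centred Gaussian variable $z$, the Hermite polynomials are defined by $\exp(\theta z-\theta^2\E z^2/2)=\sum_k\theta^kH_k(z)/k!$. For jointly Gaussian $z$ and $x$ they satisfy
\begin{equation}
\E[H_a(z)H_k(x)]=a!\,(\E zx)^a\,1\{a=k\}. \label{orth}
\end{equation}

Since only the law of $\{A_t\}$ matters, we take it to be a two-sided moving average of independent standard normal vectors $\zeta_t$. If $F$ is a function of $\{\zeta_t\}$, we denote by $F_t$ its shift by $t$ periods, and we drop the index when $t=0$. Put $\En F=n^{-1}\sum_{t=1}^nF_t$. For square integrable $F$ with values in a separable Hilbert space, the ergodic theorem gives $\En F\to\E F$ in mean square. Under long memory this convergence can be very slow, and we need to single out the functionals for which it is not. Define the seminorm
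\[
\|F\|_*^2=\limsup_{n\to\infty}\ n\,\E\|\En F\|^2 .
\]
We write $F\in\Sc$ if $F$ is square integrable and can be approximated in this seminorm by centred square integrable functions of finitely many $\zeta_t$. Two properties will be used repeatedly.

\medskip
(S1) The class $\Sc$ is closed under sums and bounded linear maps. If $F\in\Sc$, then $\E F=0$ and $\En F=O_p(n^{-1/2})$. Hence $L_n\En F\doteq\En[LF]$ whenever the random linear maps $L_n$ converge in probability, in operator norm, to a fixed bounded map $L$.

(S2) If $F\in\Sc$ is finite dimensional, then $\Omega=\lim n\Var(\En F)$ exists and $\sqrt n\,\En F\to_dN(0,\Omega)$. The normalized averages over a fixed number of consecutive blocks of length $n$ are asymptotically independent.

\medskip
The first is immediate. The second follows by approximation from the central limit theorem for $m$-dependent sequences.

Let $\mathfrak H$ be the closed linear span in $L^2$ of the coordinates of $\{\zeta_t\}$. We denote by $D$ the Malliavin derivative, by $\mathbb D^{1,2}$ its domain, with norm $\|U\|_{1,2}^2=\E U^2+\E\|DU\|^2$, and by $\delta$ its adjoint. We need three standard facts (Nualart, 2006, Sections 1.2 and 1.3). Polynomials in finitely many $\zeta_t$ are dense in $\mathbb D^{1,2}$. For $\mathfrak H$-valued $u$ of class $\mathbb D^{1,2}$,
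\begin{equation}
\E\delta(u)=0,\qquad \E\delta(u)^2\le\E\|u\|^2+\E\|Du\|^2. \label{energy}
\end{equation}
Finally, for $z\in\mathfrak H$ and $U\in\mathbb D^{1,2}$, $\delta(Uz)$ equals the \emph{Wick product}
\[
z\diamond U:=zU-\langle DU,z\rangle .
\]
Writing partial sums as divergences is a familiar device under short memory, see Nourdin and Nualart (2020). The point of the next lemma is that one short memory factor is enough: nothing is assumed about the dependence of $\{U_t\}$.

\head{LEMMA 1} Let $z_t=v_t-v_{t-1}$ for some $v\in\mathfrak H$, and suppose that $2\pi f_{zz}\le\Lambda$. For every $U\in\mathbb D^{1,2}$ we have $z\diamond U\in\Sc$ and
\[
n\,\E\left(\En[z\diamond U]\right)^2\le\Lambda\|U\|_{1,2}^2,\qquad n\ge1 .
\]
\textbf{Proof} In the Appendix.

\medskip
We collect the differences of the regressor in a random element of $\ell^2=\ell^2(\mathbb Z)$,
\[
W_t=\left(2^{-|j|}(x_{t+j}-x_{t+j-1})\right)_{j\in\mathbb Z},\qquad \Sigma=\E[W\otimes W],\qquad r=\E[Wx].
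\]
Tensors carry the Hilbert--Schmidt norm. Those of order two are treated as matrices, and an operator written to the left of a tensor acts on its first index. Put $\nabla U=(\langle DU,W^j\rangle)_{j\in\mathbb Z}$, where $W^j$ are the coordinates of $W$. Then $\nabla$ obeys the chain rule, $\nabla x=r$, and $\nabla\langle s,W\rangle=\Sigma s$. For $s\in\ell^2$ define the symmetric tensors
\[
\Hc_a(s)=e^{\langle s,\Sigma s\rangle/2}\,\partial_s^a\exp\left\{\langle s,W\rangle-\tfrac12\langle s,\Sigma s\rangle\right\},\qquad a\ge0 .
\]
Thus $\langle\Hc_a(0),v^{\otimes a}\rangle=H_a(\langle v,W\rangle)$, and
\begin{equation}
\Hc_0=e^{\langle s,W\rangle},\quad \Hc_1=(W-\Sigma s)\Hc_0,\quad \Hc_2=\{(W-\Sigma s)^{\otimes2}-\Sigma\}\Hc_0 . \label{H2}
\end{equation}
Exponential tilting translates a Gaussian law, so that
\begin{equation}
\E[F(A_0)\Hc_a(s)]=e^{\langle s,\Sigma s\rangle/2}\,\partial_s^a\,\E F\big(A_0+\E[A_0\langle s,W\rangle]\big). \label{tilt}
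\end{equation}
Let $\mu$ be the law on $\ell^2$ under which the coordinates $s_j$ are independent and uniform on $[-2^{-|j|},2^{-|j|}]$. We call a function on a Euclidean space \emph{admissible} if it is continuously differentiable and its gradient at $u$ is bounded by $Ce^{C|u|}$. The following lemma says that Gaussian integration by parts holds for sample means, up to a short memory remainder.

\head{LEMMA 2} Let $\lambda^2f_{xx}(\lambda)$ be bounded on $[-\pi,\pi]$, and let $F$ be an admissible function of $A_0$. For every $a\ge1$,
\[
F\Hc_a-\nabla F\otimes\Hc_{a-1}\in\Sc,\qquad\text{and in particular}\quad\Hc_a\in\Sc .
\]
This holds at $s=0$, and also when the tensors are viewed as functions of $s$ in $L^2(\mu)$.

\noindent\textbf{Proof} In the Appendix.

\section{Nonlinear cointegration at the parametric rate}

We work under the following conditions.

\ass{A}

1) Equation (\ref{model}) holds with $e_t=\varphi(\varepsilon_t)+\psi(\eta_t)$ and $\E e_t=0$, where $\varphi$ and $\psi$ are admissible and $\varepsilon_t=(\varepsilon_t^1,\dots,\varepsilon_t^p)'$. Either term may be absent.

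2) $\{A_t\}$ is as in Section 2, $\{\eta_t\}$ is independent of $\{x_t\}$, and $\lambda^2f_{xx}(\lambda)$ is bounded on $[-\pi,\pi]$.

3) The sequences $\gamma_{xx},\gamma_{\varepsilon^1x},\dots,\gamma_{\varepsilon^px}$, indexed by $\mathbb Z$, are linearly independent.

\medskip
The statistician knows only $K$, which may be any upper bound for the degree of $g$. The term $\varphi(\varepsilon_t)$ is the endogenous part of the error. The bound in A2 holds for every stationary ARFIMA process and for fractional Gaussian noise. No bound is placed on the spectral density of the error.

In the model of AM we take $p=1$, or else $p=0$ and $\eta_t=\varepsilon_t$ if the two processes are independent. Then A3 fails only if $\gamma_{\varepsilon x}=\theta\gamma_{xx}$ at all leads and lags, for some $\theta\ne0$. In that event $f_{\varepsilon\varepsilon}\ge\theta^2f_{xx}$, so $d_\varepsilon\ge d_x$. Condition (\ref{gap}) then forces $q>K$, and the error is uncorrelated with all the regressors. In particular, $d_\varepsilon<d_x$ implies A3 for every $K$, even when $H_K(x_t)$ has short memory and $e_t$ has long memory.

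We now define the estimator. In every sample average, the coordinates of $W_t$ which involve unobserved values, or have $|j|>\log_2n$, are set to zero. Let
\[
\hat r=\En[Wx],\qquad\hat\Sigma=\En[W\otimes W],\qquad\hat\Pi=I-\hat r\otimes\hat r/\|\hat r\|^2 .
\]
Let $\hat u_t$ be the least squares residuals of $y_t$ on $1,x_t,\dots,x_t^K$, and let $\hat\Hc_2$ be given by (\ref{H2}) with $\hat\Sigma$ in place of $\Sigma$. Define $\hat B:\ell^2\to L^2(\mu;\ell^2)$ by
\[
(\hat Bv)(s)=\hat\Pi\,\En[\hat u\,\hat\Hc_2(s)]\,v .
\]
The projection $\hat\Pi$ removes the contribution of functions of $x_t$, so that $\hat Bv$ measures a nonlinear dependence between $\langle v,W_t\rangle$ and the error. We choose weights which make it small while staying close to $\hat r$:
\begin{equation}
\hat c=\arg\min_v\left\{\|\hat Bv\|^2+\alpha_n\|v-\hat r\|^2\right\}=\alpha_n(\hat B^*\hat B+\alpha_nI)^{-1}\hat r . \label{ridge}
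\end{equation}
This is a linear system of order $O(\log n)$, whose coefficients are elementary integrals. The penalty is subject to

\ass{B} As $n\to\infty$, $\sqrt n\,\alpha_n\to0$ and $n\alpha_n\to\infty$.

\medskip
Put $\hat z_t=\langle\hat c,W_t\rangle$. The Filtered Instrument Estimator is the polynomial $\hat g=\sum_{k=0}^K\hat\beta_kH_k$ which solves
\begin{equation}
\sum_{t=1}^n\hat z_t^{\,a}\{y_t-\hat g(x_t)\}=0,\qquad a=0,\dots,K . \label{iv}
\end{equation}
We shall see that the solution is unique with probability tending to one. The last assumption matters only for $\beta_1$; here $\dot\varphi$ is the gradient of $\varphi$.

\ass{C} There is no $\theta\in\mathbb R^p$ for which $\theta'\dot\varphi(\cdot)$ is a non-zero constant.

\medskip
This holds if $p=0$, and if $p=1$ and $\varphi$ is not affine.

To describe the limit of $\hat c$, let $N$ be the closed subspace of those $v\in\ell^2$ for which $\langle v,\nabla e\rangle$ is almost surely constant. Let $P$ be the orthogonal projection on $N$, and put
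\[
Q=I-P,\quad m=\E\nabla e=\E[We],\quad c=Pr,\quad z_t=\langle c,W_t\rangle,\quad\rho=\E[zx]=\|c\|^2 .
\]
By construction $P\nabla e=Pm$. Under A3 the covariance matrix of $\varepsilon_t$ is non-singular, and so Assumption C implies $Pm=0$.

\head{LEMMA 3} Under Assumptions A and B we have $\rho>0$ and
\[
P\hat c=c+O_p\left(\frac1{n\alpha_n}\right),\qquad Q\hat c\doteq\En\left[e\,L(\Hc_2c)+F^x\right].
\]
Here $L:L^2(\mu;\ell^2)\to\ell^2$ is a fixed bounded linear map, $F^x$ is a functional of $\{x_t\}$ alone, and both terms in the bracket belong to $\Sc$.

\noindent\textbf{Proof} In the Appendix.

\medskip
Our main result follows. We write $b=\langle m,c\rangle/\rho$.

\head{Theorem 1} Let Assumptions A and B hold.

(i) For $k=2,\dots,K$,
\begin{equation}
\hat\beta_k-\beta_k=\frac1{k!\rho^k}\,\frac1n\sum_{t=1}^nH_k(z_t)(e_t-bx_t)+o_p(n^{-1/2}), \label{expansion}
\end{equation}
and $\sqrt n\,(\hat\beta_2-\beta_2,\dots,\hat\beta_K-\beta_K)'\to_dN(0,\Omega_0)$, where $\Omega_0$ is the long run covariance matrix of the terms averaged in (\ref{expansion}). Moreover $\hat\beta_1-\beta_1=b+O_p(1/(n\alpha_n))$.

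(ii) If Assumption C also holds, then $b=0$ and, for a finite matrix $\Omega$,
\[
\sqrt n\,(\hat\beta_1-\beta_1,\dots,\hat\beta_K-\beta_K)'\to_dN(0,\Omega).
\]

(iii) If $f(\lambda)$ is non-singular almost everywhere and $\Var(e_t)>0$, the limiting covariance matrices in (i) and (ii) are positive definite.

\head{Proof} We first dispose of the truncation of $W_t$. In every $L^h$ norm, $h<\infty$, it changes $W_t$ by $O(2^{-t}+2^{t-n}+n^{-1})$. It does not increase $\|W_t\|$, which has exponential moments of all orders. By H\"older's inequality it therefore changes each average $\En[FW^{\otimes a}e^{\langle s,W\rangle}]$, with $F$ admissible, by $O_p(1/n)$, both at $s=0$ and in $L^2(\mu)$. All our statistics are built from such averages, and errors of this size affect neither this proof nor that of Lemma 3. We ignore them from now on.

Put $\Delta_k=\hat\beta_k-\beta_k$ and evaluate the tensors at $s=0$. Since $\langle\Hc_a,\hat c^{\otimes a}\rangle$ is a monic polynomial of degree $a$ in $\hat z$, the system (\ref{iv}) is equivalent to
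\begin{equation}
\sum_{k=0}^KR_{ak}\Delta_k=T_a,\qquad a=0,\dots,K, \label{system}
\end{equation}
where
\[
R_{ak}=\langle\En[H_k(x)\Hc_a],\hat c^{\otimes a}\rangle,\qquad T_a=\langle\En[e\Hc_a],\hat c^{\otimes a}\rangle .
\]
By Lemma 3, $\hat c\to_pc$. The ergodic theorem and (\ref{orth}) give $R_{ak}\to_pa!\rho^a1\{a=k\}$ and $T_a\to_p\E[eH_a(z)]$. Hence the solution is unique with probability tending to one, $\Delta_0\to_p0$ and $\Delta_1\to_pb$.

Let $a\ge2$. We have $\nabla x=r$, $P\nabla e=Pm$ and $\Hc_{a-1}\in\Sc$, so Lemma 2 shows that
\begin{equation}
\Hc_a,\quad x\Hc_a,\quad P(e\Hc_a)\quad\text{belong to }\Sc . \label{three}
\end{equation}
From the first two, $R_{a0}\Delta_0\doteq0$ and $R_{a1}\Delta_1\doteq b\,\En[xH_a(z)]$. In $T_a$ substitute $\hat c=P\hat c+Q\hat c$ and expand, recalling that $Q\hat c=O_p(n^{-1/2})$. The term containing only $Q\hat c$ is $O_p(n^{-a/2})$. In all the others, the symmetry of $\Hc_a$ lets us replace $\En[e\Hc_a]$ by $\En[P(e\Hc_a)]=O_p(n^{-1/2})$. The mixed terms are thus $O_p(1/n)$, and the term containing only $P\hat c$ gives $T_a\doteq\En[eH_a(z)]$. Rows $2,\dots,K$ of (\ref{system}) now read
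\[
\sum_{k=2}^KR_{ak}\Delta_k\doteq\En[H_a(z)(e-bx)] .
\]
Pairing (\ref{three}) with $c^{\otimes a}$ shows that $H_a(z)(e-bx)\in\Sc$. This yields (\ref{expansion}), and (S2) gives the Gaussian limit.

Consider next the row $a=1$. Here $R_{10}=O_p(n^{-1/2})$ and $R_{1k}=o_p(1)$ for $k\ge2$, so $R_{11}\Delta_1\doteq T_1$. By Lemma 2, $Wx-r$ and $P(eW-m)$ belong to $\Sc$. In particular $R_{11}=\langle\hat r,\hat c\rangle=\rho+O_p(1/(n\alpha_n))$. Also
\[
T_1=\langle m,P\hat c\rangle+\langle\En[P(eW-m)],\hat c\rangle+\langle\En[eW],Q\hat c\rangle .
\]
The first term is $b\rho+O_p(1/(n\alpha_n))$ and the other two are $O_p(n^{-1/2})$, which completes (i).

Under Assumption C the first term vanishes, and $T_1\doteq\En[ez]+\langle m,Q\hat c\rangle$. With $\chi=L^*m$, Lemma 3 gives
\begin{equation}
\rho\Delta_1\doteq\En\left[e\{z+\Phi_1(W)\}+\langle m,F^x\rangle\right],\quad\Phi_1(W)=\int\langle\chi(s),\Hc_2(s)c\rangle\,\mu(ds). \label{linear}
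\end{equation}
The bracket belongs to $\Sc$, so (ii) follows from (\ref{expansion}), (\ref{linear}) and (S2). Part (iii) is proved in the Appendix. \eop

\noindent\textbf{Remark} Inference does not require an estimate of $\Omega$. Following Ibragimov and M\"uller (2010), fix $J\ge2$ and compute $\hat\beta_k$ separately on $J$ consecutive blocks of length $\lfloor n/J\rfloor$. Let $\bar\beta_k$ and $s_k^2$ be the sample mean and the unbiased sample variance of the results. By stationarity, the expansions above hold on each block. Under the conditions of (iii), with Assumption C if $k=1$, property (S2) shows that $\sqrt J(\bar\beta_k-\beta_k)/s_k$ converges in law to Student's $t$ with $J-1$ degrees of freedom.

\medskip
When Assumption C fails, $\hat\beta_1$ may be inconsistent, and we have to use the low frequencies. It suffices that
\begin{equation}
\gamma_{xx}(\tau)\simeq G_{xx}\tau^{2d_x-1},\quad\Var\Big(\sum_{t=1}^ne_t\Big)=O(n^{1+2d_e}),\quad0\le d_e<d_x<\tfrac12, \label{coint}
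\end{equation}
with $G_{xx}>0$. Let $l=\lfloor n/2\rfloor$ and $V(F)=\sum_{t=1}^l(F_t-F_{t+l})$. Define
\[
\check\beta_1=\frac{V(y)-\sum_{k=2}^K\hat\beta_kV(H_k(x))}{V(x)},\qquad
\beta_1^\dagger=\begin{cases}\hat\beta_1&\text{if }|\hat\beta_1-\check\beta_1|\le1/\log n,\\ \check\beta_1&\text{otherwise.}\end{cases}
\]

\head{Theorem 2} (i) Let Assumption A and (\ref{coint}) hold, and take $\alpha_n=1/(\sqrt n\log n)$. Then $\beta_1^\dagger-\beta_1=O_p(n^{d_e-d_x})$. Under Assumption C, $\beta_1^\dagger=\hat\beta_1$ with probability tending to one.

(ii) Fix $0\le d_e<d_x<1/2$. For every sequence of estimators of $\beta_1$ there is a model satisfying Assumption A and (\ref{coint}), with $K=1$ and $(x_t,e_t)$ Gaussian, under which the estimation error is not $o_p(n^{d_e-d_x})$.

\head{Proof} Write $\sigma_l^2=\Var(\sum_{t\le l}x_t)\simeq Cl^{1+2d_x}$. The Gaussian variable $V(x)$ has variance $4\sigma_l^2-\sigma_{2l}^2\simeq(4-2^{1+2d_x})\sigma_l^2$, so $1/V(x)=O_p(n^{-1/2-d_x})$. Moreover $V(e)=O_p(n^{1/2+d_e})$, and $V(H_k(x))=O_p(n^{1/2+d_x})$ by (\ref{orth}). Theorem 1 then gives
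\[
\check\beta_1-\beta_1=O_p(n^{d_e-d_x}),\qquad\hat\beta_1-\beta_1=b+O_p(n^{-1/2}\log n).
\]
With probability tending to one, $\beta_1^\dagger$ therefore equals $\check\beta_1$ if $b\ne0$, and $\hat\beta_1$ if $b=0$. This proves (i). Part (ii) is proved in the Appendix. \eop

We return finally to the estimator of AM, for which neither the bound in A2 nor A3 is needed. With $S_{ab}=n^{-1}\sum_{s,t=1}^nw((t-s)/M)a_sb_t'$ and $H=(H_1(x),\dots,H_K(x))'$, it is $\tilde\beta=S_{HH}^{-1}S_{Hy}$. Their conditions are as follows, except that we make explicit the regularity of $w$ needed for Riemann sums to converge.

\ass{D} Equation (\ref{model}) holds with $\beta_0=0$ and $e_t=\sum_{j=q}^{\tilde K}\xi_jH_j(\varepsilon_t)$, where $q\ge1$ and $\xi_q\ne0$. The process $(x_t,\varepsilon_t)$ is bivariate, centred, stationary and Gaussian. For $a,b\in\{x,\varepsilon\}$, $\gamma_{ab}(\tau)=(G_{ab}+o(1))|\tau|^{d_a+d_b-1}$ as $|\tau|\to\infty$, where $G_{xx},G_{\varepsilon\varepsilon}>0$, $0\le d_x,d_\varepsilon<1/2$, and (\ref{gap}) holds. The kernel $w$ is non-negative, symmetric, Riemann integrable and supported on $[-1,1]$, with integral one.

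\head{Theorem 3} Let Assumption D hold, $M\to\infty$ and $M/n\to0$. If $q(1-2d_\varepsilon)=1$, assume also that $M\log M/n\to0$. Then $M^{d_k-d_e}(\tilde\beta_k-\beta_k)$ converges in probability for $k=1,\dots,K$. The limit is
\[
\xi_q\left(\frac{G_{x\varepsilon}}{G_{xx}}\right)^q\frac{\int w(v)|v|^{d_q+d_e-1}dv}{\int w(v)|v|^{2d_q-1}dv}
\]
if $k=q$ and $q(1-2d_\varepsilon)\le1$, and zero otherwise.

\noindent\textbf{Proof} In the Appendix.

\medskip
The exponent of the attainable rate is thus at least tripled. The constants in the arXiv version of AM can be non-zero in the other cases too, which appears to be an oversight.

\section{Comments and conclusions}

The rate in Theorem 1 cannot be improved over the model as a whole, which contains ordinary regression with independent normal errors. Theorem 2 shows that Assumption C cannot be deleted, whatever estimator is used. Nor can A3 be deleted, since $g$ and $\varphi$ are confounded when $\varepsilon_t=x_t$. The outcome reverses the ordering suggested by spectral regression: the coefficients of high degree are the easy ones, and only the linear coefficient may need cointegration in order to be estimated.

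The polynomial $\hat g$ is computed without knowledge of $\Var(x_t)$, which enters only when $\hat g$ is written in the Hermite basis. The coefficient of $x^k$ in $g$ is a fixed linear combination of $\beta_k,\dots,\beta_K$, so Theorem 1 and the Remark apply to these coefficients as well. Under Assumption C, discarding the $\hat\beta_k$, $k\ge1$, which are smaller than $n^{-1/4}$ in absolute value recovers the degree and the Hermite rank of $g$ with probability tending to one. Given an upper bound on the degree, this answers another question raised by AM.

Our limit theorems hold for a fixed law of $\{A_t\}$ and fixed $\varphi,\psi$. They are not uniform, and the normal approximation should be expected to be poor when A3 or C is close to failing. We do not claim that $\Omega$ is the smallest possible covariance matrix; the weights $2^{-|j|}$ and the measure $\mu$ were chosen for convenience. Finally, joint Gaussianity of the latent processes is used here for identification, and not only for computing moments. Whether a parametric rate survives for non-Gaussian linear regressors is an open question.

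\section*{Appendix}

\textbf{Proof of Lemma 1} For any $z\in\mathfrak H$ we have $\sum_{t=1}^n(z\diamond U)_t=\delta(\sum_{t=1}^nU_tz_t)$. Hence, by (\ref{energy}),
\begin{equation}
\E\Big(\sum_{t=1}^n(z\diamond U)_t\Big)^2\le\sum_{s,t=1}^n\gamma_{zz}(t-s)\langle U_s,U_t\rangle_{1,2}. \label{trace}
\end{equation}
The right-hand side is the trace of the product of two non-negative definite matrices. The first has eigenvalues at most $\Lambda$ and the second has trace $n\|U\|_{1,2}^2$. This proves the inequality.

By that inequality and density, it suffices to prove $z\diamond U\in\Sc$ when $U$ is a polynomial in finitely many $\zeta_t$. We may take $\E U=0$, because $z\diamond1=z$ has telescoping partial sums, so that $\|z\|_*=0$. Then $\langle U_s,U_t\rangle_{1,2}=0$ for large $|t-s|$. Applying (\ref{trace}) to $z-z'$, we obtain
\[
\|z\diamond U-z'\diamond U\|_*^2\le C_U\,\E(z-z')^2,\qquad z'\in\mathfrak H .
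\]
Choose for $z'$ a finite linear combination of coordinates of $\{\zeta_t\}$ close to $z$. The variable $z'\diamond U$ is then a centred polynomial in finitely many $\zeta_t$. \eop

\noindent\textbf{Proof of Lemma 2} The exponential $\mathcal E=\exp\{\langle s,W\rangle-\langle s,\Sigma s\rangle/2\}$ satisfies $\partial_s\mathcal E=W\mathcal E-\nabla\mathcal E$. Further differentiation in $s$ gives $\Hc_a=W\otimes\Hc_{a-1}-\nabla\Hc_{a-1}$. With $U=F\Hc_{a-1}$, it follows that
\[
F\Hc_a-\nabla F\otimes\Hc_{a-1}=W\otimes U-\nabla U .
\]
Let $U^i$ be the coordinates of $U$ in an orthonormal basis of the relevant Hilbert space. Then the right-hand side has coordinates $W^j\diamond U^i$. Since $\Sigma$ has finite trace, $\|U\|+\|DU\|\le C\exp\{C(|A_0|+\|W\|)\}$ uniformly on the support of $\mu$. Hence $\sum_i\|U^i\|_{1,2}^2<\infty$. The process $W_t^j$ is a difference with spectral density at most $C4^{-|j|}$. By Lemma 1 each coordinate belongs to $\Sc$, and
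\[
n\,\E(\En[W^j\diamond U^i])^2\le C4^{-|j|}\|U^i\|_{1,2}^2 .
\]
These bounds are summable in $(i,j)$, so finitely many coordinates approximate the whole tensor in $\|\cdot\|_*$. \eop

\noindent\textbf{Proof of Lemma 3} We divide the argument into three parts.

\subsubsection*{Part I: the population operator}

Let $\kappa:\mathbb R^p\to\ell^2$ have columns $\kappa_i=\E[W\varepsilon^i]$. Suppose that $\theta_0r+\sum_i\theta_i\kappa_i=0$. Then the sequence $\theta_0\gamma_{xx}+\sum_i\theta_i\gamma_{\varepsilon^ix}$ has zero increments. It tends to zero by the Riemann--Lebesgue lemma, so it vanishes, and A3 makes all the coefficients zero. Thus $r\ne0$, $\kappa^*$ is onto, and $\Pi\kappa$ is injective, where $\Pi=I-r\otimes r/\|r\|^2$.

By A2, $\nabla e=\kappa\dot\varphi(\varepsilon)$. Hence $N$ contains the kernel of $\kappa^*$, and $N^\perp$ lies in the range of $\kappa$. So $N^\perp$ is finite dimensional and does not contain $r$, which gives $\rho>0$.

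Put $(Bv)(s)=\Pi\,\E[e\Hc_2(s)]v$ and $\Psi(u)=\E\varphi(\varepsilon+u)$, and let $\ddot\Psi$ be the Hessian of $\Psi$. By (\ref{tilt}),
\[
(Bv)(s)=e^{\langle s,\Sigma s\rangle/2}\,\Pi\kappa\,\ddot\Psi(\kappa^*s)\,\kappa^*v .
\]
We claim that the kernel of $B$ is $N$. This is trivial if $p=0$. Otherwise, the image under $\kappa^*$ of the support of $\mu$ is convex, symmetric and spans $\mathbb R^p$, so it has an interior point. The function $\Psi$ is real analytic, being a convolution with a non-singular Gaussian density. Therefore $Bv=0$ if and only if $\ddot\Psi(u)\kappa^*v=0$ for all $u$, that is, if and only if $\E[(\kappa^*v)'\dot\varphi(\varepsilon+u)]$ does not depend on $u$. By completeness of the Gaussian location family, this means that $(\kappa^*v)'\dot\varphi$ is constant, or $v\in N$.

\subsubsection*{Part II: the sample operator}

We have $\hat u_t=e_t-\sum_{k=0}^K\hat h_kx_t^k$, where the coefficients $\hat h_k$ converge in probability by the ergodic theorem. Decompose
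\begin{equation}
\begin{split}
\hat B={}&\Pi\,\En[e\Hc_2]-\sum_{k=0}^K\hat h_k\Pi\,\En[x^k\Hc_2]\\
&+(\hat\Pi-\Pi)\En[\hat u\Hc_2]+\hat\Pi\,\En[\hat u(\hat\Hc_2-\Hc_2)] .
\end{split}\label{Bdec}
\end{equation}
We check that each of the last three terms is, up to $o_p(n^{-1/2})$, the average of an element of $\Sc$ which depends on $\{x_t\}$ only.

For the second term, $\nabla x^k$ is a multiple of $r$ and is annihilated by $\Pi$. Lemma 2 then gives $\Pi(x^k\Hc_2)\in\Sc$.

For the third, $\hat r-r=\En[Wx-r]$ with $Wx-r\in\Sc$, the difference $\hat\Pi-\Pi$ is a differentiable function of $\hat r$ near $r$, and $\En[\hat u\Hc_2]$ converges in probability. So (S1) applies.

For the fourth, put $\Xi=\hat\Sigma-\Sigma=\En\Hc_2(0)$, where $\Hc_2(0)\in\Sc$. By (\ref{H2}),
\[
\hat\Hc_2-\Hc_2=-\Xi s\otimes\Hc_1-\Hc_1\otimes\Xi s+(\Xi s\otimes\Xi s-\Xi)\Hc_0 .
\]
The averages $\En[\hat u\Hc_0]$ and $\En[\hat u\Hc_1]$ converge in probability in $L^2(\mu)$, and $\|s\|$ is bounded. The term is therefore $L_n\Xi+O_p(1/n)$, with $L_n$ as in (S1).

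It follows from (\ref{Bdec}) that $\hat B\to_pB$ in Hilbert--Schmidt norm. Further, Lemma 2 and $P\nabla e=Pm$ give $P(e\Hc_2)\in\Sc$ in $L^2(\mu)$, and transposition gives $e\Hc_2P\in\Sc$. Thus
\begin{equation}
\hat BP\doteq\En[e\,\Pi\Hc_2P+F^x_0]=O_p(n^{-1/2}), \label{BP}
\end{equation}
where both terms belong to $\Sc$ and $F_0^x$ depends on $\{x_t\}$ only.

\subsubsection*{Part III: the penalized solution}

From (\ref{ridge}), $\|\hat c\|\le\|\hat r\|=O_p(1)$ and $\hat B^*\hat B\hat c=\alpha_n(\hat r-\hat c)$. Applying $Q$ to this equation gives
\begin{equation}
(Q\hat B^*\hat BQ)\,Q\hat c=-Q\hat B^*(\hat BP)\hat c+O_p(\alpha_n). \label{Qeq}
\end{equation}
The operator on the left converges to $QB^*BQ$, which is invertible on the finite dimensional space $N^\perp$ by Part I. By (\ref{BP}) and Assumption B, $Q\hat c=O_p(n^{-1/2})$, and hence $\hat B\hat c=O_p(n^{-1/2})$. Applying $P$ to the same equation, we find
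\[
\alpha_nP(\hat r-\hat c)=(\hat BP)^*\hat B\hat c=O_p(1/n).
\]
Since $\hat r-r=O_p(n^{-1/2})$ and $n^{-1/2}=o(1/(n\alpha_n))$, this proves the statement on $P\hat c$. In particular $\hat c\to_pc$. Now (\ref{Qeq}), (\ref{BP}) and (S1) give the statement on $Q\hat c$, with $L=-(QB^*BQ)^{-1}QB^*\Pi$, the inverse being taken on $N^\perp$. \eop

\noindent\textbf{Proof of Theorem 1 (iii)} By (\ref{expansion}) and (\ref{linear}), a non-trivial linear combination of the estimates has limiting variance $\|F\|_*^2$, where $F$ is the sum of $e\Phi(W)$ and a functional of $\{x_t\}$, and
\[
\Phi=\pi_1(z+\Phi_1)+\sum_{a=2}^K\pi_aH_a(z),\qquad(\pi_1,\dots,\pi_K)\ne0 .
\]
In case (i), $\pi_1=0$. The function $\Phi$ is continuous on $\ell^2$, analytic along lines, and $\E\Phi(W)=0$. It is not almost surely zero. This is clear if $\pi_1=0$. Otherwise $\E[z\Phi]=\pi_1\E z^2\ne0$, because $\E[z\mathcal E]$ is linear in $s$ and so $\E[z\Hc_2(s)]=0$.

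Let $f_0(\lambda)$ be the smaller of $1$ and the least eigenvalue of $f(\lambda)$. We may realize $(\varepsilon_t',\eta_t')'$ as $\nu_t+\bar\nu_t$, where all processes are jointly stationary and Gaussian, $\{\nu_t\}$ is independent of $\{x_t,\bar\nu_t\}$, and the coordinates of $\{\nu_t\}$ are independent with spectral density $f_0$. Expand in products of Hermite polynomials:
\[
e_t=\sum_{\mathbf j}\omega_{\mathbf j}(\bar\nu_t)H_{\mathbf j}(\nu_t).
\]
The coefficients $\omega_{\mathbf j}$ are real analytic. As $e$ is not constant, $\omega_{\mathbf j}(0)\ne0$ for some multi-index $\mathbf j\ne0$, which we fix.

The variable $X=\Phi(W)\omega_{\mathbf j}(\bar\nu)$ is a continuous function on the support of $(W,\bar\nu)$, which is a linear space. It vanishes somewhere on this space, because $\Phi$ has mean zero. It does not vanish everywhere, by analyticity along a line through the origin and a point where $\Phi\ne0$. Hence $\Var(X)>0$. Being a function of an i.i.d.\ sequence, $X_t-\E X$ has a spectral density $f_{XX}$.

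Conditioning on $\{x_t,\bar\nu_t\}$ shows that the component $X_tH_{\mathbf j}(\nu_t)$ of $F_t$ is orthogonal to the remainder at all lags. Its spectral density is at least $f_{XX}*f_0^{(*|\mathbf j|)}$. The second factor is bounded and almost everywhere positive, so this convolution is continuous and positive on the circle. Therefore $\|F\|_*>0$. \eop

\noindent\textbf{Proof of Theorem 2 (ii)} We combine two-point comparisons at different sample sizes by randomization, in the manner of Antos, Gy\"orfi and Kohler (2000). Let $\{x_t\}$ and $\{u_t\}$ be independent Gaussian processes with spectral densities $|1-e^{i\lambda}|^{-2d_x}$ and $|1-e^{i\lambda}|^{-2d_e}$. For $k\ge1$ put $n_k=2^k$ and $\theta_k=\theta n_k^{d_e-d_x}$, with $\theta>0$ small. Let $v_t^{(k)}$ be the moving average of $x_t$ with transfer function
\[
\phi_k(\lambda)=\left\{\frac{\sin(n_k\lambda/2)}{n_k\sin(\lambda/2)}\right\}^2 .
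\]
It satisfies $0\le\phi_k\le1\wedge C(n_k\lambda)^{-2}$ and $1-\phi_k\le1\wedge(n_k\lambda)^2$. For $\iota\in\{0,1\}^{\mathbb N}$ consider the model $y_t=\beta_1x_t+e_t$ with
\[
\beta_1=\sum_k\iota_k\theta_k,\qquad e_t=u_t-\sum_k\iota_k\theta_k(x_t-v_t^{(k)}),
\]
so that $y_t=u_t+\sum_k\iota_k\theta_kv_t^{(k)}$. Summing two geometric series gives $\sum_k\theta_k(1-\phi_k(\lambda))\le C|\lambda|^{d_x-d_e}$. Hence $f_{ee}\le C|\lambda|^{-2d_e}$, and (\ref{coint}) holds. If $\iota\ne0$ the ratio $f_{ex}/f_{xx}$ is not constant, and Assumption A holds with $\varepsilon_t=e_t$. If $\iota=0$ it holds with $p=0$.

Fix $k$, take $n=n_k$, and compare two models which differ only in $\iota_k$. Write $v_t=v^{(k)}_t$ and $v=(v_1,\dots,v_n)'$, and let $\Gamma$ be the covariance matrix of $u_1,\dots,u_n$. Conditioning on the whole path of $x_t$ bounds the Kullback--Leibler divergence between the two samples by $\theta_k^2\E[v'\Gamma^{-1}v]/2$. Let $\tilde v_t=h(t/n)v_t$, where $h$ is Lipschitz, compactly supported and equal to one on $[0,1]$. Since $v'\Gamma^{-1}v=\sup_a(a'v)^2/a'\Gamma a$, Parseval's identity and the inequalities of Cauchy--Schwarz and H\"older give
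\[
v'\Gamma^{-1}v\le C\int_{-\pi}^\pi\frac{|\sum_t\tilde v_te^{it\lambda}|^2}{f_{uu}(\lambda)}d\lambda\le C\Big(\sum_t\tilde v_t^2\Big)^{1-d_e}\Big(\sum_t(\tilde v_t-\tilde v_{t-1})^2\Big)^{d_e}.
\]
The bound on $\phi_k$ yields $\E v_t^2=O(n^{2d_x-1})$ and $\E(v_t-v_{t-1})^2=O(n^{2d_x-3})$. The two sums thus have expectations $O(n^{2d_x})$ and $O(n^{2d_x-2})$. By H\"older's inequality the divergence is at most $C\theta^2$. For small $\theta$, Pinsker's inequality bounds the total variation distance by $1/2$, for all $k$ and $\iota$.

Let $p_k(\iota)$ be the probability that the given estimator errs by at least $\theta_k/2$ at sample size $n_k$. Its values at the two models add up to at least $1/2$. So $p_k$ has mean at least $1/4$ when the $\iota_j$ are independent fair bits. By Fatou's lemma, $\limsup_kp_k(\iota)\ge1/4$ for some $\iota$. \eop

\noindent\textbf{Proof of Theorem 3} Fix $1\le a\le K$ and $j\ge q$, and let
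\[
S=n^{-1}\sum_{s,t=1}^nw((t-s)/M)H_a(x_s)H_j(\varepsilon_t).
\]
We show that $\Var(S)=o(M^{2d_a+2d_e})$. The product formula (Nualart, 2006, Proposition 1.1.3) states that
\[
H_a(x_s)H_j(\varepsilon_t)=\sum_{l=0}^{a\wedge j}l!\binom al\binom jl\gamma_{x\varepsilon}(t-s)^l\,I_{a+j-2l}\big(x_s^{\otimes(a-l)}\otimes\varepsilon_t^{\otimes(j-l)}\big),
\]
where the multiple integrals $I_i$ are linear and $\E I_i(h)^2\le i!\|h\|^2$. Put $\theta_x=1-2d_x$ and $\theta_e=(1-2d_e)/j\le1-2d_\varepsilon$, and write $[\tau]=1+|\tau|$. Each $l$ with $2l<a+j$ contributes to $S$ a term with variance at most
\begin{equation}
\frac Cn\sum_{|\tau|,|\tau'|\le M}\ \sum_{|u|<n}[\tau]^{-\nu_1}[\tau']^{-\nu_2}[u]^{-\nu_3}[u+\tau'-\tau]^{-\nu_4}, \label{cycle}
\end{equation}
where $\nu_1=\nu_2=l(\theta_x+\theta_e)/2$, $\nu_3=(a-l)\theta_x$ and $\nu_4=(j-l)\theta_e$. Since $a\theta_x<1$ and $j\theta_e\le1$, we have
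\[
\nu_1,\nu_2,\nu_3<1,\qquad\nu_4\le1,\qquad\nu_3+\nu_4>0,\qquad\textstyle\sum_i\nu_i=2-2d_a-2d_e .
\]
As $M/n\to0$, the range $|u|>4M$ in (\ref{cycle}) contributes
\[
O\Big(M^{2-\nu_1-\nu_2}\,n^{-1}\sum_{4M<u<n}u^{-\nu_3-\nu_4}\Big)=o(M^{2d_a+2d_e}).
\]
The sum over $|u|\le4M$ is bounded by a convolution of four sequences supported on $[-6M,6M]$. If $\nu_4<1$, choose $1/p_i\in(\nu_i,1]$ with $\sum_i1/p_i=3$. Young's inequality bounds the convolution by the product of the $\ell^{p_i}$ norms, which is $O(M^{3-\sum_i\nu_i})$. The contribution is then $O(M^{1+2d_a+2d_e}/n)$. If $\nu_4=1$, then $l=0$ and $d_e=0$. Keeping $|\gamma_{\varepsilon\varepsilon}|^j$ in place of the last factor of (\ref{cycle}), we get the bound
\[
Cn^{-1}M^{1+2d_a}\sum_{|v|\le6M}|\gamma_{\varepsilon\varepsilon}(v)|^j .
\]
The last sum is $O(\log M)$ if $q(1-2d_\varepsilon)=1$, and $O(1)$ otherwise. This proves the claim. The same argument, with $x$ in place of $\varepsilon$ and $d_j$ in place of $d_e$, shows that the $(a,j)$ entry of $S_{HH}$ has variance $o(M^{2d_a+2d_j})$.

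It remains to compute the means. Let $\mathcal M=\operatorname{diag}(M^{-d_1},\dots,M^{-d_K})$. By (\ref{orth}) and convergence of Riemann sums,
\[
\mathcal MS_{HH}\mathcal M\to_p\operatorname{diag}\Big(a!\,G_{xx}^a\int w(v)|v|^{2d_a-1}dv\Big)_{a=1}^K .
\]
The $a$th entry of $\E S_{He}$ is $a!\,\xi_a\sum_\tau w(\tau/M)(1-|\tau|/n)\gamma_{x\varepsilon}(\tau)^a$, with $\xi_a=0$ outside $q\le a\le\tilde K$. If $a=q$ and $q(1-2d_\varepsilon)\le1$, then $\gamma_{x\varepsilon}(\tau)^a=(G_{x\varepsilon}^q+o(1))|\tau|^{d_q+d_e-1}$. In every other case $\xi_a\gamma_{x\varepsilon}(\tau)^a=o(|\tau|^{d_a+d_e-1})$. So the $a$th entry of $M^{-d_e}\mathcal MS_{He}$ converges in probability to $q!\,\xi_qG_{x\varepsilon}^q\int w(v)|v|^{d_q+d_e-1}dv$ in the first case, and to zero otherwise. The theorem follows from the identity
\[
M^{-d_e}\mathcal M^{-1}(\tilde\beta-\beta)=(\mathcal MS_{HH}\mathcal M)^{-1}M^{-d_e}\mathcal MS_{He}.
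\]
\eop

\end{document}
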